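# Lipschitz Regularisation and Distributional Robustness Without Convexity: Exact Constants for Universal Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko et al. (2020) bound the slack between the Lipschitz regularised risk and the transportation-cost robust risk in terms of the convex envelope of the loss function. Their bound is trivial for every bounded loss. We prove a stronger theorem in which convexity is replaced by a property of the model class. For kernel machines and neural networks of unrestricted size under the multiclass hinge loss, the regularised and robust problems have the same value, and the slack of a trained model is at most its optimisation error. For Fenchel–Young losses the two problems agree up to a factor of 2 in the radius, and this is optimal for cross-entropy. We also prove a converse. Among regular (convex, label-symmetric) losses, the Crammer–Singer hinge is essentially the only one that gives equality, and calibration on $K$ labels forces a factor of at least $2-2/K$, which is attained.

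## 1 Introduction

A model fitted to one distribution is usually judged on a slightly different one. To allow for this, a loss function $f:\Omega\to\mathbb R$ can be scored by its robust risk

$$R_r(f):=\sup_{\nu\in \mathrm B_c(\mu,r)}\int f\,d\nu, \tag{rB}$$

where $\mathrm B_c(\mu,r)$ contains the distributions reachable from $\mu$ at transportation cost at most $r$. The Lipschitz regularised risk is a more convenient objective. It exceeds (rB) by a slack $\Delta_r(f)\ge0$:

$$R_r(f)+\Delta_r(f)=\int f\,d\mu+r\operatorname{lip}_c(f). \tag{L}$$

For sublinear costs, the main theorem of Cranko et al. (2020, Thm. 1) states that

$$\Delta_r(f)\le r\operatorname{lip}_c(f)-\Big[r\operatorname{lip}_c(\overline{\operatorname{co}}f)-\int(f-\overline{\operatorname{co}}f)\,d\mu\Big]_+, \tag{1}$$

where $\overline{\operatorname{co}}f$ is the closed convex envelope. So closed convex losses have no slack. A bounded loss, however, has a constant envelope, and then (1) says only that $R_r(f)\ge\int f\,d\mu$. This happens for every Gaussian kernel classifier.

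Most other work also treats one model at a time. The slack vanishes if the Lipschitz constant is attained at infinity (Gao et al., 2024), or under tightness conditions at the sample points (Chu et al., 2024). Wu et al. (2022) characterise exact regularisation for linear predictors. Chu (2026) brackets the robust risk by majorants of the growth rates of the loss. These results do not say whether training a nonlinear model makes the slack small.

The closest results optimise over all decision rules. Zhang et al. (2023) do so for the newsvendor cost, where the decision is scalar, and obtain a Lipschitz regularised problem. Zhu et al. (2020, Thm. 3) state an equivalence for the randomised zero-one loss on a finite sample. With two labels that loss is essentially the hinge. With three labels the equivalence fails (Remark 3). The idea of replacing a model by a Lipschitz one that is no less robust is due to these two papers.

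Our first contribution, in §3, is a bound on the slack for an arbitrary model class. It involves a constant $\kappa$ that converts the robustness radius into a regularisation weight. For a class with a single member it already sharpens (1).

Our second, in §4, shows that universal approximators have $\kappa=1$ under max-margin losses and $\kappa=2$ under Fenchel–Young losses. This holds for any number of labels, for general distributions and at every radius.

Our third, in §5, identifies the regular losses that give equality and determines the following optimal constants.

| Loss | Least $\kappa$ |
|---|---|
| Crammer–Singer hinge; structured hinge with symmetric margins | $1$ |
| Binary margin loss $[1-z]_+^q$, $q\ge1$ | $2-2^{1-q}$ |
| Randomised zero-one loss on $K$ labels | $2-2/K$ |
| Softmax cross-entropy | $2$ |

## 2 Preliminaries

Write $[K]:=\{1,\dots,K\}$ and $[t]_+:=\max\{t,0\}$. We order $\mathbb R^K$ coordinatewise and give it the maximum norm $\|\cdot\|$. Its unit vectors are $e_i$, and $\mathbf 1:=\sum_i e_i$.

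Throughout, $\Omega$ is a Polish space, $\mu$ is a Borel probability measure on it, and $r>0$. The cost $c:\Omega\times\Omega\to[0,\infty]$ is Borel, vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. The ball $\mathrm B_c(\mu,r)$ consists of those $\nu$ with $\inf_\pi\int c\,d\pi\le r$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

A *loss function* is a Borel $f:\Omega\to\mathbb R$ whose negative part is $\mu$-integrable. In (rB) we take only those $\nu$ that integrate this negative part. The slack $\Delta_r(f)$ is defined when the right side of (L) is finite. Put

$$\operatorname{lip}_c(f):=\inf\{\lambda\ge0: f(\omega')-f(\omega)\le\lambda c(\omega,\omega')\text{ whenever }c(\omega,\omega')<\infty\},$$

$$f^{\lambda c}(\omega):=\sup\{f(\omega')-\lambda c(\omega,\omega'):c(\omega,\omega')<\infty\}.$$

For a nonempty class $\mathcal F$ of loss functions, the two learning problems have the values

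$$\operatorname{Rob}(r):=\inf_{f\in\mathcal F}R_r(f),\qquad \operatorname{Reg}(r):=\inf_{f\in\mathcal F}\Big(\int f\,d\mu+r\operatorname{lip}_c(f)\Big).$$

We use a known form of duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023; Zhang et al., 2024).

**Lemma 1.** *Let $f$ be a loss function.*

1. *If $g\ge f$ is a loss function, then $R_r(f)\le\int g\,d\mu+r\operatorname{lip}_c(g)$.*
2. *We have $f^{\lambda c}\ge f$, and $f^{\lambda c}(\omega')\le f^{\lambda c}(\omega)+\lambda c(\omega,\omega')$ whenever $c(\omega,\omega')<\infty$.*
3. *If $R_r(f)<\infty$, then $\int f^{\lambda c}\,d\mu+\lambda r\le R_r(f)$ for some $\lambda\ge0$.*

The main text gives proof sketches. Full proofs, including one of Lemma 1, are in the supplementary material.

## 3 Distributional robustness

By Lemma 1, the robust risk of $f$ is the regularised risk of an envelope $f^{\lambda c}$. This envelope is usually not the loss of any model, so we ask whether the loss of some Lipschitz model fits beneath it.

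**Definition 1.** Let $1\le\kappa<\infty$. The class $\mathcal F$ is *$\kappa$-smoothable* if, whenever $f\in\mathcal F$, $\lambda\ge0$, $\int f^{\lambda c}d\mu<\infty$ and $\epsilon>0$, there is $h\in\mathcal F$ with

$$h\le f^{\lambda c}+\epsilon,\qquad \operatorname{lip}_c(h)\le\kappa\lambda+\epsilon .$$

**Theorem 1.** *Suppose $\mathcal F$ is $\kappa$-smoothable. Then for all $r>0$,*

$$\operatorname{Reg}(r/\kappa)\le\operatorname{Rob}(r)\le\operatorname{Reg}(r). \tag{2}$$

*Moreover, if $\operatorname{Reg}(r/\kappa)$ is finite and $f\in\mathcal F$ attains it to within $\epsilon\ge0$, then*

$$0\le\Delta_r(f)\le\Big(1-\frac1\kappa\Big)\,r\operatorname{lip}_c(f)+\epsilon. \tag{3}$$

*Proof sketch.* Apply Definition 1 to the multiplier $\lambda$ from Lemma 1. The regularised risk of $h$ at weight $r/\kappa$ is then at most $R_r(f)$, up to an arbitrarily small error. ∎

The class $\mathcal F=\{f\}$ subsumes (1). We set $\operatorname{lip}_c(\overline{\operatorname{co}}f):=0$ if $f$ has no continuous affine minorant.

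**Corollary 1.** *Let $\Omega$ be a separable Fréchet space and let $c(\omega,\omega')=c_0(\omega'-\omega)$, with $c_0\ge0$ closed sublinear. If $f$ is $\mu$-integrable and $\operatorname{lip}_c(f)<\infty$, then*

$$\Delta_r(f)\le r\big(\operatorname{lip}_c(f)-\operatorname{lip}_c(\overline{\operatorname{co}}f)\big).$$

This bound is smaller than (1) by exactly $\min\{r\operatorname{lip}_c(\overline{\operatorname{co}}f),\int(f-\overline{\operatorname{co}}f)\,d\mu\}$. For norm costs it can also be derived from the growth-rate bounds of Gao and Kleywegt (2023). The main gain from Theorem 1 comes with large classes, which can be 1-smoothable even when (1) is trivial for every member.

**Remark 1.** Suppose $B:=\inf_{\mathcal F}\int f\,d\mu$ is finite. Comparing objectives term by term gives $\operatorname{Reg}(r)-B\le\kappa(\operatorname{Reg}(r/\kappa)-B)$. So any $f$ that attains $\operatorname{Reg}(r)$ to within $\epsilon$ satisfies

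$$R_r(f)-B\le\kappa(\operatorname{Rob}(r)-B)+\epsilon.$$

## 4 Lipschitz regularisation for universal approximators

Let $(X,d)$ be a Polish metric space and $\Omega=X\times[K]$, with $K\ge2$. From now on $\mu$ gives every label positive probability. For some $\gamma\in(0,\infty]$, the cost is

$$c((x,y),(x',y'))=\begin{cases}d(x,x')&y=y',\\ d(x,x')+\gamma&y\ne y'.\end{cases}$$

The choice $\gamma=\infty$ is that of Cranko et al. (2020, Cor. 1). A finite $\gamma$ allows label noise.

A score function $\theta:X\times[K]\to\mathbb R$ incurs the loss $f_\theta(x,y):=\ell(\theta(x,\cdot),y)$. We consider two families of $\ell$.

- **(MM)** $\ell(v,y)=\max_j(D_{jy}+v_j)-v_y$, where $D$ is a symmetric matrix with zero diagonal. Unit off-diagonal entries give the hinge loss of Crammer and Singer (2001), which Cranko et al. use in their experiments.
- **(FY)** $\ell(v,y)=\Psi(v)-v_y$, where $\Psi:\mathbb R^K\to\mathbb R$ is nondecreasing, $\Psi(v+t\mathbf 1)=\Psi(v)+t$, and $\Psi(v)\ge\max_jv_j$. This covers the Fenchel–Young losses on the simplex (Blondel et al., 2020). Cross-entropy has $\Psi(v)=\log\sum_je^{v_j}$.

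When $\gamma<\infty$ we also assume that $\ell$ is unchanged by permuting scores and labels together.

Call a set $\mathcal H$ of Borel functions $X\to\mathbb R$ *Lipschitz universal* if, for every Lipschitz $\phi$ and every $\epsilon>0$, some $\psi\in\mathcal H$ satisfies

$$\sup|\psi-\phi|\le\epsilon,\qquad \operatorname{lip}_d(\psi)\le\operatorname{lip}_d(\phi)+\epsilon.$$

The set of all Lipschitz functions qualifies on any $X$. So do two familiar model classes.

**Proposition 1.** *Let $X\subseteq\mathbb R^n$ be compact, with $d$ induced by any norm. The finite Gaussian kernel expansions of any fixed bandwidth are Lipschitz universal, and so are the ReLU networks.*

Take $\mathcal F=\{f_\theta:\theta\in\mathcal H^K\}$. Let $\operatorname{Rob}_*(r)$ be the infimum of $R_r(f_\theta)$ over *all* Borel $\theta$. In practice the penalty is often placed on the scores, so we also define

$$P(r):=\inf_{\theta\in\mathcal H^K}\Big(\int f_\theta\,d\mu+2r\operatorname{lip}_c(\theta)\Big).$$

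**Theorem 2.** *Let $\mathcal H$ be Lipschitz universal. Put $\kappa=1$ for (MM) and $\kappa=2$ for (FY). Then $\mathcal F$ is $\kappa$-smoothable, and for all $r>0$,*

$$P(r/\kappa)\le\operatorname{Rob}_*(r)\le\operatorname{Rob}(r)\le\operatorname{Reg}(r)\le P(r). \tag{4}$$

*In particular, for (MM) all these values are equal, and any $\theta\in\mathcal H^K$ that attains $\operatorname{Reg}(r)$ or $P(r)$ to within $\epsilon$ satisfies*

$$\Delta_r(f_\theta)\le\epsilon,\qquad R_r(f_\theta)\le\operatorname{Rob}_*(r)+\epsilon. \tag{5}$$

*Proof sketch.* Given an envelope $g=f_\theta^{\lambda c}$, use $-\kappa g/2$ as a new score function. Its loss lies below $g$ and is $\kappa\lambda$-Lipschitz. Then approximate it within $\mathcal H$. ∎

For a Gaussian kernel machine trained with the hinge loss, (5) replaces the trivial bound $r\operatorname{lip}_c(f)$ from (1) by the optimisation error alone. No measurable classifier has a robust risk lower by more than that error. The objective defining $P(r)$ is also convex in $\theta$ for this loss.

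**Remark 2.** The theorem concerns the exact Lipschitz constant, with no cap on the RKHS norm or the network size. Any increase in the objective caused by such a cap, or by using an upper estimate of the constant, counts towards $\epsilon$.

## 5 Optimal constants

Let $\gamma=\infty$. We describe a classification loss by its set of loss vectors $\mathcal L\subseteq\mathbb R^K$, assumed nonempty and bounded below. In §4 this set is $\{\ell(v,\cdot):v\in\mathbb R^K\}$. The *superprediction set* is $S:=\mathcal L+\mathbb R_+^K$.

Let $\mathcal F_{\mathcal L}$ be the class of all Borel $f$ with $f(x,\cdot)\in\mathcal L$ for every $x$. Define $\kappa(\mathcal L)$ as the infimum of those $\kappa\ge1$ for which $\mathcal F_{\mathcal L}$ satisfies (2) for every $(X,d)$, $\mu$ and $r$.

Call $\mathcal L$ *regular* if $S$ is closed, convex and permutation invariant, and no member of $\mathcal L$ is strictly larger than another in every coordinate. Following Tewari and Bartlett (2007), call $\mathcal L$ *calibrated* if there is a map $\operatorname{pred}:\mathcal L\to[K]$ such that, for every probability vector $p$,

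$$\inf\{\langle p,u\rangle:u\in\mathcal L,\ p_{\operatorname{pred}(u)}<\max_jp_j\}>\inf_{u\in\mathcal L}\langle p,u\rangle .$$

Finally, put $\beta_k:=\inf_{u\in S}(u_1+\dots+u_k)/k$.

**Theorem 3.** *Let $\mathcal L$ be regular.*

**(a)** *We have $\kappa(\mathcal L)=1$ if and only if*

$$S=\{u:\ u_i\ge\beta_1\text{ and }u_i+u_j\ge2\beta_2\text{ for all }i\ne j\}. \tag{6}$$

*Unless it is an orthant, this is the superprediction set of the Crammer–Singer loss, up to a positive scale and an additive constant.*

**(b)** *If $\mathcal L$ is calibrated, then $\kappa(\mathcal L)\ge2-2/K$. Equality holds for the randomised zero-one loss $\mathcal L=\{\mathbf 1-q:q\text{ a probability vector}\}$.*

**(c)** *Cross-entropy has $\kappa(\mathcal L)=2$ for every $K\ge2$.*

**(d)** *Let $K=2$ and $\beta_1<\beta_2$, and put $\zeta:=\inf\{t:(\beta_1,t)\in S\}$. Then*

$$\kappa(\mathcal L)=\frac{2(\zeta-\beta_2)}{\zeta-\beta_1},$$

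*read as $2$ when $\zeta=\infty$.*

*Proof sketch.* Place data at $K$ corners of a cube, with label distributions that fix one coordinate of the optimal loss vector at each corner. At the centre, an envelope may be large for all labels at once. The loss of an actual model must be small there for some label, so it must be steeper. The upper bounds come from explicit maps $S\to\mathcal L$. ∎

Thus for three or more labels, no regular loss is both calibrated and gives exact equality. For $[1-z]_+^q$ we have $(\beta_1,\beta_2,\zeta)=(0,1,2^q)$, so every constant in $[1,2]$ occurs. All the lower bounds use finitely supported distributions on $[-1,1]^K$. They also apply to the classes in Theorem 2, so the constant 2 there cannot be lowered.

**Remark 3.** Zhu et al. (2020, Thm. 3) use one radius and one Lipschitz constant per label, and take $X$ to be the support of the data. The gap in (b) persists in that setting.

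Let $K=3$ and $X=\{0,x^1,x^2,x^3\}$, with $d(0,x^i)=1$ and $d(x^i,x^j)=2$ for $i\neq j$. Put mass $\delta/3$ on each $(0,y)$, and mass $(1-\delta)/6$ on each $(x^i,y)$ with $y\ne i$. Suppose $0<\delta<r\le(1-\delta)/2$.

For a randomised classifier $q$, put $Q=\sum_iq_i(x^i)$. Its risk is $\frac12+\frac\delta6+\frac{1-\delta}6Q$, and its mean per-label Lipschitz constant is at least $(1-Q)/3$. So the regularised value is at least $\frac12+\frac\delta6+\frac r3$.

Now let $q$ be uniform at $0$, and uniform on the labels $y\ne i$ at $x^i$. Its loss lies below the $\frac14$-Lipschitz function that equals $1$ at $(x^i,i)$, $\frac12$ at $(x^i,y)$ for $y\neq i$, and $\frac34$ at $(0,y)$. So the robust value is at most $\frac12+\frac\delta4+\frac r4$, which is smaller by $(r-\delta)/12$.

## 6 Conclusion

For a rich model class, the relation between Lipschitz regularisation and distributional robustness is governed by the shape of the set of loss vectors. Convexity in the input is not needed. The multiclass hinge gives exact equality, cross-entropy costs exactly a factor of 2 in the radius, and every calibrated regular loss costs at least $2-2/K$. We have not found a formula for $\kappa(\mathcal L)$ that covers all losses with $K\ge3$, and our lower bounds assume label symmetry.

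# Supplementary Material

## A Technical results on distributional robustness

### A.1 Proof of Lemma 1

For part 1, assume the right side is finite. Under any coupling of finite cost, $f(\omega')\le g(\omega)+\operatorname{lip}_c(g)c(\omega,\omega')$ almost surely. Integrate, and take the infimum over couplings. Part 2 follows from $c(\omega,\omega)=0$ and the triangle inequality.

For part 3 we follow the concavity argument of Zhang et al. (2024). We use two standard facts (Kechris, 1995, Thms. 21.10 and 18.1). Analytic sets are universally measurable. A Borel subset of $\Omega\times\Omega$ with nonempty sections has a universally measurable selection. The first fact shows that $f^{\lambda c}$ is universally measurable, since its strict superlevel sets are projections of Borel sets.

As $R_r(f)<\infty$, the function $f$ is $\mu$-integrable. Let $\Pi$ be the convex set of probability measures on $\Omega\times\Omega$ that have first marginal $\mu$ and integrate both $c$ and $f(\omega')$. Put

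$$U(s):=\sup\Big\{\int f(\omega')\,d\pi:\pi\in\Pi,\ \int c\,d\pi\le s\Big\},\qquad s\ge0 .$$

This function is concave and nondecreasing, with $U(0)\ge\int f\,d\mu$ and $U(r)\le R_r(f)$. It is therefore finite and has a supergradient $\lambda\ge0$ at $r$. Hence

$$\int\big(f(\omega')-\lambda c(\omega,\omega')\big)\,d\pi\le R_r(f)-\lambda r\qquad(\pi\in\Pi). \tag{A.1}$$

Fix $\epsilon>0$ and a bounded Borel $\phi$ with $0\le\phi\le f^{\lambda c}-f$. Select a universally measurable $T:\Omega\to\Omega$ with $c(\omega,T\omega)<\infty$ and

$$f(T\omega)-\lambda c(\omega,T\omega)>f(\omega)+\phi(\omega)-\epsilon .$$

Let $T_n$ equal $T$ on $E_n:=\{\omega:c(\omega,T\omega)+|f(T\omega)|\le n\}$ and the identity elsewhere. The law of $(\omega,T_n\omega)$ under $\mu$ belongs to $\Pi$, so (A.1) gives

$$\int f\,d\mu+\int_{E_n}\phi\,d\mu-\epsilon\le R_r(f)-\lambda r .$$

Let $n\to\infty$ and $\epsilon\to0$, and take the supremum over $\phi$. ∎

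### A.2 Proof of Theorem 1

Lemma 1(1) with $g=f$ gives $\operatorname{Rob}(r)\le\operatorname{Reg}(r)$ and $\Delta_r(f)\ge0$.

Let $f\in\mathcal F$ have $R_r(f)<\infty$, and take $\lambda$ from Lemma 1(3). For $\eta>0$, Definition 1 gives $h\in\mathcal F$ with

$$\int h\,d\mu+\frac r\kappa\operatorname{lip}_c(h)\le\int f^{\lambda c}d\mu+r\lambda+(1+r)\eta\le R_r(f)+(1+r)\eta .$$

This proves (2). If $f$ attains $\operatorname{Reg}(r/\kappa)$ to within $\epsilon$, then

$$R_r(f)\ge\operatorname{Reg}(r/\kappa)\ge\int f\,d\mu+\frac r\kappa\operatorname{lip}_c(f)-\epsilon,$$

which is (3). ∎

### A.3 Proof of Corollary 1

Put $\lambda_0:=\operatorname{lip}_c(\overline{\operatorname{co}}f)$. If $\lambda_0=0$, the claim is just $R_r(f)\ge\int f\,d\mu$. So assume $\lambda_0>0$.

Suppose $f^{\lambda c}(\omega_0)<\infty$ for some $\omega_0$. Let $a+\langle\cdot,x^*\rangle$ be a continuous affine minorant of $f$, and let $c_0(v)<\infty$. For all $t>0$,

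$$a+\langle\omega_0+tv,x^*\rangle\le f(\omega_0+tv)\le f^{\lambda c}(\omega_0)+\lambda t\,c_0(v).$$

Letting $t\to\infty$ gives $\langle v,x^*\rangle\le\lambda c_0(v)$. Since $\overline{\operatorname{co}}f$ is the supremum of these minorants, $\lambda_0\le\lambda$.

This applies to $\lambda=\operatorname{lip}_c(f)$, for which $f^{\lambda c}=f$. So $\kappa:=\operatorname{lip}_c(f)/\lambda_0\ge1$. It also shows that $\{f\}$ is $\kappa$-smoothable, with $h=f$. Now apply (3) with $\epsilon=0$. ∎

## B Proofs for universal approximators

### B.1 Proof of Proposition 1

Extend $\phi$ to $\mathbb R^n$ by $x\mapsto\inf_{z\in X}(\phi(z)+\operatorname{lip}_d(\phi)d(x,z))$, and mollify. Neither step increases the Lipschitz constant. It therefore suffices to approximate a smooth function, together with its gradient, uniformly on a cube $Q\supseteq X$.

The span of the Gaussian kernels of bandwidth $\sigma$ contains $e^{-|x|_2^2/2\sigma^2}e^{\langle w,x\rangle}$ for every $w\in\mathbb R^n$. Differentiating in $w$ at $0$ shows that its closure in $C^1(Q)$ contains $e^{-|x|_2^2/2\sigma^2}$ times every polynomial. These products are dense in $C^1(Q)$, because polynomials are.

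For ReLU networks, interpolate on the Kuhn triangulation of a fine grid in $Q$. On each simplex, the partial derivatives of the interpolant are difference quotients along axis-parallel edges. They therefore converge uniformly as the mesh shrinks. Extend the interpolant to $\mathbb R^n$ by clipping each coordinate to $Q$. The result is continuous and piecewise affine with finitely many pieces, and every such function is a ReLU network (Arora et al., 2018, Thm. 2.1). ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *Let $\kappa$ be as in Theorem 2. If $u\in\mathbb R^K$ satisfies $u\ge\ell(v,\cdot)$ for some $v$, then $\ell(-\kappa u/2,\cdot)\le u$.*

*Proof.* For (MM) and all $j,y$, including $j=y$,

$$u_j+u_y\ge(D_{yj}+v_y-v_j)+(D_{jy}+v_j-v_y)=2D_{jy}. \tag{B.1}$$

Hence $\ell(-u/2,y)=\max_j(D_{jy}-u_j/2)+u_y/2\le u_y$.

For (FY), $-u\le v-\Psi(v)\mathbf 1$. So $\Psi(-u)\le0$, and $\ell(-u,y)=\Psi(-u)+u_y\le u_y$. ∎

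The proof shows that the superprediction set of (MM) is exactly $\{u:u_j+u_y\ge2D_{jy}\text{ for all }j,y\}$. This is dual to the formula for its Bayes risk in Nowak-Vila et al. (2021). When $D$ is a metric, $u\mapsto\ell(-u/2,\cdot)$ is Dress's averaging map from the theory of tight spans (see Lang, 2013, §3).

We next check that

$$\operatorname{lip}_c(f_\theta)\le2\operatorname{lip}_c(\theta). \tag{B.2}$$

In both families $|\ell(v,y)-\ell(v',y)|\le2\|v-v'\|$, which handles a change of $x$. If $\gamma<\infty$, let $\sigma$ swap the coordinates $y$ and $y'$. Then

$$|\ell(v,y')-\ell(v,y)|=|\ell(\sigma v,y)-\ell(v,y)|\le2|v_y-v_{y'}|,$$

which handles a change of label. Adding the two estimates gives (B.2).

Now let $\theta$ be any Borel score function, and suppose $g:=f_\theta^{\lambda c}$ has finite integral. Every label has positive mass, so each $g(\cdot,y)$ is finite somewhere. By Lemma 1(2), $g$ is finite everywhere and $\operatorname{lip}_c(g)\le\lambda$.

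Given $\eta>0$, choose each $\theta'(\cdot,y)\in\mathcal H$ uniformly within $\eta$ of $-\kappa g(\cdot,y)/2$, with Lipschitz constant at most $\kappa\lambda/2+\eta$. Since $g\ge f_\theta$, Lemma 2 and (B.2) give

$$f_{\theta'}\le g+2\eta,\qquad \operatorname{lip}_c(f_{\theta'})\le2\operatorname{lip}_c(\theta')\le\kappa\lambda+2\eta\max\{1,2/\gamma\}.$$

So $\mathcal F$ is $\kappa$-smoothable.

If $R_r(f_\theta)<\infty$, take $\lambda$ from Lemma 1(3) and let $\eta\to0$. This yields

$$P(r/\kappa)\le\int g\,d\mu+r\lambda\le R_r(f_\theta),$$

which proves the first inequality in (4). The others follow from inclusion of the classes, Lemma 1(1) and (B.2). All the values are finite, because $\ell\ge0$ and $\mathcal H$ contains a bounded Lipschitz function.

Finally, let $\kappa=1$ and let $\theta$ be $\epsilon$-optimal for either regularised problem. Then

$$\operatorname{Rob}_*(r)\le R_r(f_\theta)\le\int f_\theta\,d\mu+r\operatorname{lip}_c(f_\theta)\le\operatorname{Rob}_*(r)+\epsilon,$$

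which gives (5). ∎

## C Proofs for the optimal constants

### C.1 Normalisation and three lemmas

Let $\mathcal L$ be regular. Every minimal point of $S$ belongs to $\mathcal L$. For $p\in(0,\infty)^K$, let $H(p):=\min_{u\in S}\langle p,u\rangle$, and let $S_p$ be the set of minimisers. Since $S$ is closed, convex and bounded below, $S_p$ is nonempty, compact and convex.

By symmetry, the mean of any $k$ coordinates of a point of $S$ is at least $\beta_k$. Hence $\beta_1\le\dots\le\beta_K$. Averaging a point of $S_{\mathbf 1}$ over all permutations shows that $\beta_K\mathbf 1\in S_{\mathbf 1}$. This point is minimal, so it lies in $\mathcal L$.

Adding a constant to the loss does not change $\kappa(\mathcal L)$, so we assume $\beta_K=0$. Then $0\in\mathcal L$, and regularity gives

$$\min_iu_i\le0\qquad\text{for all }u\in\mathcal L. \tag{C.1}$$

Put $m:=-\beta_1\ge0$ and $k^*:=\min\{k:\beta_k=0\}$.

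**Lemma 3.** *Let $\kappa\ge1$. If $\Phi:S\to\mathcal L$ is $\kappa$-Lipschitz and $\Phi(u)\le u$ for all $u$, then $\mathcal F_{\mathcal L}$ is $\kappa$-smoothable. In particular $\kappa(\mathcal L)\le\kappa$.*

*Proof.* As in §B.2, an envelope $g=f^{\lambda c}$ with finite integral is finite and $\lambda$-Lipschitz. Since $g\ge f$, we have $g(x,\cdot)\in S$. Take $h(x,\cdot):=\Phi(g(x,\cdot))$. ∎

This lemma does not use regularity. With $\Phi(u)=\ell(-\kappa u/2,\cdot)$, it gives $\kappa(\mathcal L)=1$ for (MM) and $\kappa(\mathcal L)\le2$ for (FY).

**Lemma 4.** *Let $p\in(0,\infty)^K$ and $a\in S_p$, with $s:=\min_ia_i<t:=\max_ia_i$. Suppose there is an index $j$ such that $b_j=t$ for every $b\in S_p$. Then*

$$\kappa(\mathcal L)\ge\frac{2t}{t-s}.$$

*Proof.* If $t+s\le0$, the bound is at most 1 and there is nothing to prove. Otherwise $z:=\frac{t+s}2\mathbf 1$ lies in $S$. Put $\rho:=(t-s)/2$, and scale $p$ to be a probability vector. Obtain $a^i$ and $p^i$ from $a$ and $p$ by swapping the coordinates $i$ and $j$. Then $\|a^i-z\|=\rho$, and every $b\in S_{p^i}$ has $b_i=t$.

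Let $X=[-1,1]^K$ with the maximum norm, and let $x^i:=2e_i-\mathbf 1$. These points are at distance 1 from the origin and at distance 2 from each other. Let $\mu$ give mass $p^i_y/K$ to $(x^i,y)$.

*The robust value.* Define

$$\phi_i(x):=[1-\|x-x^i\|]_+,\qquad g(x,\cdot):=z+\sum_i\phi_i(x)(a^i-z).$$

At most one $\phi_i(x)$ is nonzero, so $g(x,\cdot)\in S$ by convexity.

We claim that $\sum_i|\phi_i(x)-\phi_i(x')|\le\|x-x'\|$. This is clear if at most one index contributes. If $\phi_i(x)>0$ and $\phi_k(x')>0$ with $i\ne k$, the sum equals $2-\|x-x^i\|-\|x'-x^k\|$, and the claim is the triangle inequality. Hence $\operatorname{lip}_c(g)\le\rho$. Also $g(x^i,\cdot)=a^i$, so $\int g\,d\mu=H(p)$.

Partition $X$ into finitely many Borel cells on which $g$ varies by at most $\epsilon$. On each cell, choose a member of $\mathcal L$ lying below one value of $g$ on that cell. This gives $f\in\mathcal F_{\mathcal L}$ with $f\le g+\epsilon$. By Lemma 1(1), letting $\epsilon\to0$,

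$$\operatorname{Rob}(r)\le H(p)+r\rho. \tag{C.2}$$

*The regularised value.* Suppose (2) holds with constant $\kappa$ for all $r$. By (C.2), there are $f_r\in\mathcal F_{\mathcal L}$ with

$$\frac1K\sum_i\langle p^i,f_r(x^i,\cdot)\rangle+\frac r\kappa\operatorname{lip}_c(f_r)\le H(p)+r\rho+r^2 .$$

Each inner product is at least $H(p)$. So $\operatorname{lip}_c(f_r)\le\kappa(\rho+r)$, and each inner product tends to $H(p)$ as $r\to0$.

Since $p^i$ is strictly positive and $S$ is bounded below, the vectors $f_r(x^i,\cdot)$ stay bounded as $r\to0$. Their limit points lie in $S_{p^i}$. Hence $f_r(x^i,i)\to t$, and

$$\liminf_{r\to0}f_r(0,i)\ge t-\kappa\rho\qquad\text{for every }i.$$

By (C.1), $t-\kappa\rho\le0$. ∎

The same proof applies to any subclass of $\mathcal F_{\mathcal L}$ that contains, for each $\epsilon>0$, some $f\le g+\epsilon$. By Lemma 2 and uniform approximation, the classes in Theorem 2 do.

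The next lemma finds points to which Lemma 4 applies, without assuming that $S$ is smooth or strictly convex.

**Lemma 5.** *Suppose $k:=k^*-1\ge1$. There is a sequence of points $a\in S$ with the following properties.*

1. *The first $k$ coordinates of $a$ share a value $s<0$, and $s\to\beta_k$ along the sequence.*
2. *Every other coordinate of $a$ is at least $-ks$.*
3. *With $t:=\max_ia_i$, we have $\kappa(\mathcal L)\ge2t/(t-s)$.*

*Consequently $\kappa(\mathcal L)\ge2-2/k^*$.*

*Proof.* For $\eta\in(0,\infty)^{K-k}$, put $p=(1,\dots,1,\eta)$ and $G(\eta):=H(p)$. The function $G$ is finite and concave, so it is differentiable almost everywhere. Let $\eta\to0$ along points of differentiability.

For any $b\in S_p$, the last $K-k$ coordinates of $b$ form a supergradient of $G$ at $\eta$. They therefore equal $\nabla G(\eta)$. Averaging $b$ over permutations of its first $k$ coordinates gives

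$$a=(s,\dots,s,\nabla G(\eta))\in S_p .$$

Every coordinate of $a$ is at least $-m$, so

$$k\beta_k\le ks\le G(\eta)+m\sum_i\eta_i .$$

Testing $G$ against each fixed $u\in S$ shows that $\limsup_{\eta\to0}G(\eta)\le k\beta_k$. Hence $s\to\beta_k<0$, and we discard the finitely many terms with $s\ge0$. This is property 1.

Since $\beta_{k+1}=0$, any $k+1$ coordinates of $a$ have a nonnegative sum. This is property 2.

It follows that $s=\min_ia_i$, and that $t$ is attained among the last $K-k$ coordinates, which are constant on $S_p$. Lemma 4 gives property 3. Finally, $t\ge-ks$ implies $2t/(t-s)\ge2k/(k+1)=2-2/k^*$. ∎

### C.2 Proof of Theorem 3

**(a)** Suppose $\kappa(\mathcal L)=1$. Lemma 5 forces $k^*\le2$, so $\beta_2=0$. If $k^*=1$, then $S=\mathbb R_+^K$, which is (6).

Let $k^*=2$. Then $S$ is contained in the right side of (6). In Lemma 5, property 3 gives $t\le-s$, so property 2 gives $a=(s,-s,\dots,-s)$. Passing to the limit, $m(\mathbf 1-2e_1)\in S$. By symmetry and convexity, $w(\mathbf 1-2e_i)\in S$ for all $i$ and all $0\le w\le m$.

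A point in the right side of (6) is either nonnegative, or has exactly one negative coordinate $-w\ge-m$ with all other coordinates at least $w$. In both cases it lies above one of these points, so it belongs to $S$. This proves (6).

Conversely, assume (6). Then $\beta_2\mathbf 1\in S$, so $\beta_2=\beta_K=0$. Define

$$\Phi(u):=\sum_i[-u_i]_+(\mathbf 1-2e_i).$$

At most one term is nonzero, and $\Phi(u)\le u$. The point $\Phi(u)$ lies in $S$, and each of its coordinates occurs in a tight pair constraint. So it is minimal and belongs to $\mathcal L$. Moreover,

$$\|\Phi(u)-\Phi(v)\|\le\sum_i\big|[-u_i]_+-[-v_i]_+\big|\le\|u-v\|.$$

The last step is clear if at most one index contributes. If $u_i<0$ and $v_j<0$ with $i\ne j$, the sum is $-u_i-v_j\le v_i-u_i$. Lemma 3 now gives $\kappa(\mathcal L)=1$.

The identification of (6) with the Crammer–Singer loss follows from the observation after Lemma 2.

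**(b)** Suppose $k^*<K$, so that $\beta_{K-1}=0$. Let $p$ be uniform on the labels other than $\operatorname{pred}(0)$. Then $0\in\mathcal L$ minimises $\langle p,\cdot\rangle$ over $\mathcal L$, yet it predicts a label of probability zero. This contradicts calibration. So $k^*=K$, and Lemma 5 gives $\kappa(\mathcal L)\ge2-2/K$.

For the randomised zero-one loss we undo the normalisation. Here $\mathcal L$ is compact, convex and symmetric, with constant coordinate sum, so it is regular. It is calibrated because predicting a label $y$ with the largest $q_y$ gives excess risk at least $(\max_jp_j-p_y)/K$.

For $u\in S$, put $w_i:=[1-u_i]_+$, so that $\sum_iw_i\le1$. Define

$$\Phi(u):=\mathbf 1-w-\frac{1-\sum_iw_i}{K}\,\mathbf 1 .$$

Then $\Phi(u)\in\mathcal L$ and $\Phi(u)\le\mathbf 1-w\le u$. The map $u\mapsto w$ is nonexpansive, and the matrix $I-\mathbf 1\mathbf 1^\top/K$ has absolute row sums $2-2/K$. (This is the classical projection constant of the hyperplane $\mathbf 1^\perp$; see Blatter and Cheney, 1974.) Lemma 3 gives $\kappa(\mathcal L)\le2-2/K$.

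**(c)** Before normalisation, $\mathcal L=\{u:\sum_ie^{-u_i}=1\}$ and $S=\{u:\sum_ie^{-u_i}\le1\}$, so $\mathcal L$ is regular. After normalisation, for a strictly positive probability vector $p$, the set $S_p$ is the single point $a_i=-\log(Kp_i)$.

As $\min_ip_i\to0$, we have $t\to\infty$ while $-\log K\le s\le0$. Lemma 4 gives $\kappa(\mathcal L)\ge2$. The matching upper bound was noted after Lemma 3.

**(d)** After normalisation, $m>0$ and $\zeta\ge m$. The claimed value is $\kappa:=2\zeta/(\zeta+m)\in[1,2]$.

Lemma 5 gives points $(s,t)\in S$ with $s\to-m$ and $\kappa(\mathcal L)\ge2t/(t-s)$. Since $S$ is closed, $\liminf t\ge\zeta$. Hence $\kappa(\mathcal L)\ge\kappa$.

For the upper bound, put $\phi(t):=\min\{s:(s,t)\in S\}$ for $t\ge0$. This function is convex and nonincreasing, with $\phi(0)=0$ and $\phi(t)\ge-t$. It is therefore 1-Lipschitz. Its infimum is $-m$, and $\phi(t)=-m$ exactly when $t\ge\zeta$. By convexity, $\phi$ is strictly decreasing on $I:=[0,\zeta]\cap\mathbb R$.

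For $t\in I$, the point $(\phi(t),t)$ is minimal in $S$. Indeed, any $(s',t')\in S$ below it has $t'\ge-s'\ge0$ and $\phi(t')\le s'\le\phi(t)$, which forces $t'=t$ and $s'=\phi(t)$. So this point and its mirror image belong to $\mathcal L$.

For $u\in S$ with $u_1\le u_2$, we have $u_2\ge0$. Define

$$\tau:=\min\Big\{u_2,\ \zeta,\ \frac\kappa2(u_2-u_1)\Big\}\in I,\qquad\Phi(u):=(\phi(\tau),\tau).$$

Clearly $\tau\le u_2$. If $\tau=u_2$ or $\tau=\zeta$, then $\phi(\tau)\le u_1$ is immediate. In the remaining case,

$$u_1=u_2-\frac{2\tau}\kappa\ge\Big(1-\frac2\kappa\Big)\tau=-\frac m\zeta\,\tau\ge\phi(\tau).$$

The last step uses convexity on $[0,\zeta]$, or $\phi\le0$ if $\zeta=\infty$. So $\Phi(u)\le u$.

Define $\Phi$ symmetrically when $u_2\le u_1$. The two definitions agree on the diagonal, where $\Phi=0$. The map is $\kappa$-Lipschitz on each half of the convex set $S$, and hence on all of $S$. Lemma 3 gives $\kappa(\mathcal L)\le\kappa$. ∎
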